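# Achieving Near-Global Optimality at Any Frequency Separation via Reweighted Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted atomic-norm minimization (RAM) was proposed by Yang and Xie to overcome the separation requirement of atomic norm minimization (ANM). It is a local descent method for a nonconvex log-det metric, and descent alone says nothing about the quality of its output. In this paper, global guarantees are proved for RAM with a single measurement vector when its regularization parameter is halved in stages. For arbitrary complete data, RAM comes within polylogarithmic factors of the global minimum over Toeplitz matrices of polynomially bounded trace. From $K$ times polylogarithmically many random samples, it stably recovers every sum of $K$ sinusoids, with no condition on separation or phases, and it is near-minimax in Gaussian noise. Its noiseless error decays exponentially in a power of the sample size, while that of ANM can decay only polynomially.

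## 1. Introduction

Atomic norm methods recover sparse spectra without a frequency grid. They are exact from $N$ consecutive samples [1] or a small random subset of them [2], and they denoise at a near-minimax rate [3]. These results require a frequency separation of order $1/N$. To remove it, Yang and Xie [4, 5] replaced the trace in the semidefinite form of the atomic norm by a log-determinant, following [6, 7]. They minimized the resulting metric by a sequence of weighted ANM problems with a decreasing regularization parameter. Their theory describes the two limits of the metric and the descent of the objective. Whether the iteration reaches a good point was examined by simulation.

Other algorithms have separation-free guarantees. These include recovery in prolate dictionaries [8], Fourier-sparse interpolation [9], Hankel nuclear norm minimization [10], ANM with a specially designed weight [11], and adaptive filtering [12]. Recent nonconvex Hankel methods have nearly optimal sample complexity in $K$, with a dependence on a condition number [13]. None of these results concerns the RAM iteration, for which we know of no published global guarantee.

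In this paper, we show that RAM with continuation approximately solves its nonconvex problem and recovers every sparse signal. Halving the regularization parameter raises the objective by at most the effective rank of the current Toeplitz matrix. In general that rank is comparable to the objective, which allows exponential growth over the stages. Our main estimate shows that, at a stationary point, it is at most about the square root of $K$ times the objective. The growth is therefore only polynomial in the number of stages. The estimate is obtained by evaluating the derivative of the optimality condition twice: through the zeros of the dual polynomial, and through a random-matrix identity for Capon's spectrum.

## 2. Preliminary Results

### 2.1 Problem Formulation

Let $N\ge3$ and $\Lambda=\ln N$. We use angular frequencies $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and the unit-norm atoms
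$$a(x)=N^{-1/2}[1,e^{ix},\dots,e^{i(N-1)x}]^T .$$
The atomic norm $\|y\|_{\mathcal A}$ is the least total variation of a complex measure $\nu$ with $y=\int a\,d\nu$. We write $\mathcal F$ for the unitary DFT and $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

The signal is
$$y^o=\sum_{k=1}^K s_k a(x_k)+z, \tag{1}$$
where the frequencies are arbitrary and $z$ is a small remainder, possibly zero. The observations define a closed convex feasible domain $\mathcal D\ni y^o$. For noiseless samples on a set $\Omega$ of size $M$, it is $\{y:y_\Omega=y^o_\Omega\}$.

### 2.2 The Sparse Metric and RAM

Throughout, $T$ denotes a positive semidefinite Toeplitz matrix. Thus $T=\int aa^Hd\mu$ for a measure $\mu\ge0$ of mass $\operatorname{tr}T$, and
$$y^HT^{-1}y=\sup_q\big(2\operatorname{Re}q^Hy-q^HTq\big)=\min\Big\{\int|g|^2d\mu:\ y=\int ag\,d\mu\Big\},$$
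with value $+\infty$ outside the range of $T$. Put
$$\Phi_\epsilon(T)=\ln\det(I+T/\epsilon),\qquad F_\epsilon(y,T)=\Phi_\epsilon(T)+y^HT^{-1}y .$$
The function $\Phi_\epsilon$ is monotone and subadditive. The metric of [4] is $\mathcal M^\epsilon(y)=N\ln\epsilon+\min_TF_\epsilon(y,T)$.

Given the previous matrix $T^-$, an iteration of RAM returns any minimizer of
$$\operatorname{tr}\big[(T^-+\epsilon I)^{-1}T\big]+y^HT^{-1}y\quad\text{over } y\in\mathcal D \text{ and } T. \tag{2}$$

We use the following continuation schedule. Fix a final value $\epsilon>0$ and a number $t\ge\Lambda$, which bounds the logarithm of the dynamic range. Let $\epsilon_i=2^{J-i}\epsilon$ for $i=0,\dots,J$, where we require
$$J\le6t,\qquad \epsilon_0\ge N\min_{y\in\mathcal D}\|y\|^2 .$$
Start from $T^-=0$, so that the first iteration is ANM. Stage $i$ repeats (2) with parameter $\epsilon_i$ until an iteration, other than the initial ANM, lowers $F_{\epsilon_i}$ by at most $\tau^2$. The tolerance is any number with $0<\tau\le\exp(-Ct^4\Lambda^6)$. The output of the last stage is denoted by $(\hat y,\hat T)$.

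## 3. Global Guarantees for RAM

### 3.1 Recovery and Near-Optimality

The first result is deterministic.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $K\ge1$, and let $y^o\in\mathcal D$ have the form (1) with*
$$\sum_k|s_k|\le e^t\sqrt\epsilon,\qquad \|z\|^2\le K\epsilon,\qquad \|z\|_{\mathcal A}\le K\sqrt\epsilon .$$
*Put $\Delta=(K\epsilon t^3\Lambda^3)^{1/2}$ and $m=C_0Kt^6\Lambda^{11}$. Suppose that*
$$\|y-y^o\|\le\Delta+\|\mathcal F(y-y^o)\|_1/\sqrt m\qquad\text{for all }y\in\mathcal D. \tag{3}$$
*Then $\|\hat y-y^o\|\lesssim\Delta$ and $F_\epsilon(\hat y,\hat T)\lesssim Kt^6\Lambda^6$.*

Condition (3) is the usual robust null space condition of compressed sensing on the DFT grid. It makes no reference to the frequencies $x_k$. The next result assumes no signal model.

**Theorem 2.** *Let $y^o\in\mathbb C^N$ be arbitrary, let $\mathcal D=\{y:y_\Omega=y^o_\Omega\}$, and put*
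$$S=1+\min\{F_\epsilon(y,T):\ y\in\mathcal D,\ \operatorname{tr}T\le e^t\epsilon\}.$$
*If the data are complete, then*
$$F_\epsilon(\hat y,\hat T)\lesssim t^7\Lambda^6\,S .$$
*If $\Omega$ is a uniformly random set of size $M$, then with probability at least $1-1/N$ the same bound holds for all $y^o$ such that $M\ge CSt^7\Lambda^{15}$.*

When the dynamic range is polynomial in $N$, one can take $t=O(\ln N)$. Theorem 2 then says that the local method is a polylogarithmic approximation algorithm for the nonconvex problem.

### 3.2 Random Samples and Comparison with ANM

**Theorem 3.** *Let $\Omega$ be uniformly random of size $M\ge CKt^6\Lambda^{15}$. Let $y^o=\sum_{k\le K}s_ka(x_k)$ with $\sum_k|s_k|\le e^t\sqrt\epsilon$, and let the data be $d=y^o_\Omega+n$. Define $\Delta$ and $m$ as in Theorem 1.*

1. *Let $\mathcal D=\{y:\|y_\Omega-d\|\le\eta\}$, and choose $\epsilon$ so that $\Delta\ge4\eta\sqrt{N/M}$. With probability at least $1-1/N$, we have $\|\hat y-y^o\|\lesssim\Delta$ simultaneously for all such $y^o$ and all $\|n\|\le\eta$.*
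2. *Let $n$ be white complex Gaussian noise of variance $\sigma^2$. Let $\mathcal D=\{y:\|\mathcal F(y_\Omega-d)\|_\infty\le2\sigma\sqrt{M\Lambda/N}\}$, where vectors on $\Omega$ are padded with zeros. Choose $\epsilon$ so that $\Delta=8\sigma\sqrt{mN\Lambda/M}$. With probability at least $1-2/N$,*
$$\frac1N\|\hat y-y^o\|^2\lesssim\frac{\sigma^2K}{M}\,t^6\Lambda^{12}.$$

The rate in part 2 is optimal up to logarithms, since estimating $K$ amplitudes at known, separated frequencies already costs order $\sigma^2K/M$.

For noiseless data with $\sum_k|s_k|\le1$, take $\epsilon=e^{-2t}$, $J=\lfloor6t\rfloor$, and the largest permitted $t$. Once $M\ge CK\Lambda^{21}$, part 1 gives
$$\|\hat y-y^o\|\lesssim\exp\Big[-c\big(M/(K\Lambda^{15})\big)^{1/6}\Big].$$
Without reweighting, no such bound holds.

**Theorem 4.** *There is a sum $y^o$ of two sinusoids with $|s_1|+|s_2|=1$ such that, for uniformly random $\Omega$ of size $M\le N/4$, with probability at least $1/2$ every noiseless ANM solution has error at least $cM^{-3/2}$.*

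## 4. The Effective Rank of a Stationary Point

In this section $\epsilon$ is the parameter of any one stage. For $T=\int aa^Hd\mu$, write
$$\Phi=\Phi_\epsilon(T),\qquad \mu_\epsilon=\mu+\epsilon N\frac{dx}{2\pi},\qquad \kappa(x)=a(x)^H(T+\epsilon I)^{-1}a(x).$$
Then $T+\epsilon I=\int aa^Hd\mu_\epsilon$. Capon's spectrum is $1/\kappa$, and $\kappa=\sum_{j<N}|\varphi_j|^2$, where the $\varphi_j$ are the orthonormal polynomials of $\mu_\epsilon$.

### 4.1 Optimality Conditions

**Lemma 1.** *After the first iteration $F_{\epsilon_0}\le2$. Within each stage the objective does not increase, and the stage terminates. Let $(y,T)$ end a stage, and put $v=y^HT^{-1}y$. There is a vector $q$, with dual polynomial $Q(x)=q^Ha(x)$, such that:*

1. *$y=Tq$, and $v=\int|Q|^2d\mu\le\operatorname{Re}q^Hy'$ for all $y'\in\mathcal D$;*
2. *$|Q|^2\le\min(1/\epsilon,2\kappa)$ on $\mathbb T$, and $|(|Q|^2-\kappa)'|\le2N\tau/\epsilon$ on the support of $\mu$;*
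3. *$v\le2N$ and $F_{\epsilon/2}(y,T)\le F_\epsilon(y,T)+2v$.*

*Proof.* In the first iteration, test (2) with a feasible $y$ of least norm and $T=\|y\|^2I$. Since $\Phi_\epsilon(T)\le\operatorname{tr}T/\epsilon$, this gives $F_{\epsilon_0}\le2$.

For a later iteration, let $R=T^-+\epsilon I$ and $X=R^{-1/2}(T-T^-)R^{-1/2}$. Testing (2) with the previous pair shows that the objective falls by at least $\operatorname{tr}X-\ln\det(I+X)\ge0$. As $F_\epsilon\ge0$, the stage terminates, and at its last iteration the eigenvalues of $X$ lie in $[-2\tau,2\tau]$. Hence $\kappa^-=a^HR^{-1}a$ satisfies
$$|\kappa^--\kappa|\le2\tau\kappa\le2\tau/\epsilon . \tag{4}$$

Consider the norm $y\mapsto\min\{\int\sqrt{\kappa^-}\,d|\nu|:y=\int a\,d\nu\}$, and let $V$ be its minimum over $\mathcal D$. Convex separation gives $q$ with $|Q|^2\le\kappa^-$ and $\operatorname{Re}q^Hy'\ge V$ on $\mathcal D$. Testing (2) with the measure $|\nu|/\sqrt{\kappa^-}$ shows that its optimal value is at most $2V$. On the other hand, its value at $(y,T)$ is at least
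$$\int\kappa^-d\mu+2\operatorname{Re}q^Hy-q^HTq\ \ge\ 2V+\int(\kappa^--|Q|^2)\,d\mu\ \ge\ 2V .$$
Equality holds throughout. Therefore $y=Tq$, $v=V$, and the nonnegative function $\kappa^--|Q|^2$ vanishes with its derivative on the support of $\mu$. Together with (4) and Bernstein's inequality, this proves parts 1 and 2.

By (4), $v$ is within a factor 2 of the effective rank $\int\kappa\,d\mu=\operatorname{tr}[T(T+\epsilon I)^{-1}]\le N$. Halving $\epsilon$ adds $\ln\det[I+T(T+\epsilon I)^{-1}]$ to the objective, which is at most that rank. ∎

In particular, $F_\epsilon(\hat y,\hat T)\lesssim Nt$ always holds, and the algorithm uses $O(Nt/\tau^2)$ iterations.

### 4.2 Consequences of a Small Log-Determinant

Divide $\mathbb T$ into $N$ equal arcs $I_j$. For a function $\Upsilon$ on $\mathbb T$, let $\Upsilon_r(x)$ be its Poisson extension at $e^{i(x+ir)}$. Part 1 below is related to the bucketing argument of [14], and part 2 uses the idea of reproducing filters (see [12]).

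**Lemma 2.**

1. *For $h\ge1$, $\ \sum_j\min\{\mu(I_j)/(h\epsilon),1\}\lesssim\Phi/\ln(1+h)$.*
2. *If $\Phi\le2N$, then every $y$ in the range of $T$ satisfies $\|\mathcal Fy\|_1\lesssim\Lambda\sqrt\Phi\,\big(\|y\|+\sqrt{\epsilon\,y^HT^{-1}y}\big)$.*
3. *If $\Phi\le N$, there are a polynomial $\xi$ of degree less than $N$ and a function $\Upsilon\ge0$, with $\int|\xi(e^{ix})|^2d\mu_\epsilon\le3\epsilon N$ and $\int\Upsilon\,dx\lesssim\Phi/N$, such that for real $x$ and $0<r\le1$,*
$$\big|\ln|\xi(e^{i(x+ir)})|\big|\le1+\Upsilon_r(x),\qquad \int_{[x-r,x+r]}\kappa\,d\mu_\epsilon\lesssim Nr+1+\Upsilon_r(x).$$

*Proof.* For part 1, scale $\mu$ down on each arc until its mass there is at most $h\epsilon$. The resulting matrix satisfies $T'\preceq T$, and $T'\preceq Ch\epsilon I$ by the large sieve inequality. Concavity of the logarithm gives $\Phi\ge\Phi_\epsilon(T')\gtrsim\ln(1+h)\operatorname{tr}T'/(h\epsilon)$.

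For the other parts we use classical facts from [15]. For $n<N$, let $\xi(w)=1+\sum_{l=1}^n\xi_lw^l$ minimize $\int|\xi|^2d\mu_\epsilon$. It is the reversal of the monic orthogonal polynomial of degree $n$ and has no zeros in the closed unit disc. The minimum is a ratio of consecutive Toeplitz determinants and is nonincreasing in $n$. Bounding it by the geometric mean of the first $n+1$ ratios gives
$$\int|\xi|^2d\mu+\epsilon N\Big(1+\sum_{l\ge1}|\xi_l|^2\Big)\le\epsilon Ne^{\Phi/(n+1)}. \tag{5}$$

For part 2, take $n=\lfloor N/2\rfloor$, so that $\int|\xi|^2d\mu\lesssim\epsilon\Phi$ and $\sum_{l\ge1}|\xi_l|^2\lesssim\Phi/N$. Write $y=\int ag\,d\mu$ with $\int|g|^2d\mu=y^HT^{-1}y$. Indexing entries from 0, we have
$$y_j=\Big(\int a\xi g\,d\mu\Big)_j-\sum_{l=1}^n\xi_ly_{j+l}\quad(j<n),\qquad y_j=\Big(\int a\bar\xi g\,d\mu\Big)_j-\sum_{l=1}^n\bar\xi_ly_{j-l}\quad(j\ge n).$$
With indices read modulo $N$, each right side defines a vector in $\mathbb C^N$. Its atomic norm is $\lesssim\sqrt{\epsilon\Phi\,y^HT^{-1}y}+\sqrt\Phi\|y\|$, by Cauchy–Schwarz applied to the integral and to the DFT of the cyclic convolution. An atom restricted to an interval of indices has a DFT of $\ell_1$ norm $O(\Lambda)$. Part 2 follows.

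For part 3, take $n=N-1$ and $\Upsilon=|\xi|^2-1-\ln|\xi|^2\ge0$. Since $\ln|\xi|$ has mean zero, (5) gives both integral bounds. On the circle, $|\ln|\xi|^2|\le1+\Upsilon$. At $w=e^{i(x+ir)}$, Poisson's formula therefore gives the bound on $\ln|\xi(w)|$, and also
$$|\xi'(w)/\xi(w)|\lesssim(1+\Upsilon_r(x))/r .$$

Let $U$ be multiplication by $e^{ix}$ on $L^2(\mu_\epsilon)$, and let $A$ be its compression to polynomials of degree less than $N-1$. The eigenvalues of $A$ are the zeros of $\varphi_{N-1}$, so
$$\operatorname{tr}(I-\bar wA)^{-1}=N-1-\overline{w\xi'(w)/\xi(w)} .$$
The compression of $(I-\bar wU)^{-1}$ differs from $(I-\bar wA)^{-1}$ by an operator of rank at most one, because $U$ raises degrees by one. Both operators have norm at most $1/(1-|w|)$. Adding the contribution of $\varphi_{N-1}$ yields
$$\Big|\int\frac{\kappa(x')\,d\mu_\epsilon(x')}{1-\bar we^{ix'}}\Big|\lesssim N+\frac{1+\Upsilon_r(x)}r .$$
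The real part of $1/(1-\bar we^{ix'})$ is positive, and it is at least $c/r$ when $|x'-x|\le r$. This proves the last bound. ∎

### 4.3 The Main Estimate

**Proposition 1.** *Let $(y,T)$ and $Q$ be as in Lemma 1, with $\Phi\le N$. Suppose that $y=\sum_{k=1}^Ks_ka(x_k)+y_{\rm rem}$, with $K\ge1$ and $\sum_k|s_k|\le e^t\sqrt\epsilon$. Put $E=\|y_{\rm rem}\|^2/\epsilon$. Then, for $Ct\le b\le\sqrt{\ln(1/\tau)}$,*
$$\min\Big\{\operatorname{Re}\sum_ks_kQ(x_k),\ 2N\Big\}\lesssim t\Lambda^3\Big(Ktb+\frac\Phi b+E\Big).$$

*Proof.* We may assume that $Ktb\le cN$ and $E\le N$, since otherwise the claim is immediate. Put $r=b/N$. For a measure $\nu$, let
$$H[\nu](x)=\int\tfrac12\cot\tfrac{x-x'}2\,d\nu(x').$$
With $c_k=s_kQ(x_k)$, define
$$W=H\Big[\sum_kc_k\delta_{x_k}\Big],\qquad W_R=H\Big[\sum_k(\operatorname{Re}c_k)\,\delta_{x_k}\Big].$$
These are rational functions of $e^{ix}$ of degree at most $K$, and $\sum_k|c_k|\le e^t$. On the real axis $W_R=\operatorname{Re}W$. We may assume $W_R\not\equiv0$. We will show that
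$$|W_R|\le\lambda:=C_1N\Lambda^2$$
outside a small set, and then deduce the claim.

*Step 1: an identity.* Let
$$\nu=\bar Q\,\mu-(a^Hy_{\rm rem})\,N\frac{dx}{2\pi},\qquad \omega=\nu-\sum_ks_k\delta_{x_k}.$$
Since $y=Tq$, we have $\int a\,d\omega=0$. Thus $\omega$ annihilates every polynomial $p$ in $e^{ix}$ of degree less than $N$. The function $x'\mapsto(p(x')-p(x))\cot\frac{x-x'}2$ is again such a polynomial. For nonreal $x$, it follows that
$$p\,H[\omega]=H[p\omega],\qquad\text{and in particular}\qquad Q\,H[\omega]=H[Q\nu]-W. \tag{6}$$
By Lemma 1, $|Q\nu|\le2\varrho$, where
$$\varrho=\kappa\mu_\epsilon+N\big(1+|a^Hy_{\rm rem}|^2/\epsilon\big)\,dx .$$

*Step 2: good points.* For real $x_0$ and complex $x$, write $\langle x\rangle=r+\min(1,|x-x_0|)$, with distances taken modulo $2\pi$. Let $\theta$ be a small absolute constant and $C_2$ a large one, both chosen before $C_1$. Call $x_0$ *good* if:

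- (a) $\displaystyle\int_{\mathbb T}\Big(\frac{\Upsilon_r}b+\frac{|a^Hy_{\rm rem}|^2}\epsilon\Big)\frac{dx}{\langle x\rangle}\le\theta^4$;
- (b) no $x_k$, and no complex zero of $W$ or $W_R$, lies within $C_2tr$ of $x_0$;
- (c) $\mu(I_j)\le\epsilon/\tau$ for every arc that meets $[x_0-r,x_0+r]$.

We have $\int dx_0/\langle x\rangle\lesssim\Lambda$ and $\int|a^Hy_{\rm rem}|^2dx=2\pi\epsilon E/N$. Markov's inequality shows that (a) fails on a set of measure $O(\Lambda(\Phi/b+E)/N)$. Condition (b) fails on measure $O(Ktr)$. By Lemma 2(1) with $h=1/\tau$, condition (c) fails on measure $O(r\Phi/b^2)$. So the set $\mathcal B$ of points that are not good satisfies
$$N|\mathcal B|\lesssim Ktb+\Lambda(\Phi/b+E). \tag{7}$$

Fix a good $x_0$. Integrating the last bound of Lemma 2(3) against $dx/(r\langle x\rangle)$ and using (a) gives
$$\int\frac{d\varrho}{\langle x\rangle}\lesssim N\Lambda,\qquad\text{and hence}\qquad |H[Q\nu](x)|\lesssim\frac{N\Lambda r}{|\operatorname{Im}x|}\quad(|x-x_0|\le2r). \tag{8}$$

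Suppose, for a contradiction, that $|W_R(x_0)|>\lambda$. On the disc of radius $C_2tr/2$ about $x_0$, both $W$ and $W_R$ are zero-free and bounded by $e^{Ct}$. Both exceed 1 in modulus at the center. Apply Harnack's inequality to $Ct-\ln|W|$ and $Ct-\ln|W_R|$. For large $C_2$ it gives
$$|W'/W|,\ |W_R'/W_R|\le\frac1{10r}\qquad(|x-x_0|\le2r). \tag{9}$$
On this smaller disc $|W|,|W_R|\ge\lambda/2$, and $W_R$ has constant sign on its real diameter.

*Step 3: $Q$ has many zeros near $x_0$.* Define
$$u(x)=\ln\big(\sqrt\epsilon\,|Q(x)|\big)-(N-1)\max(0,-\operatorname{Im}x).$$
The maximum principle gives $u\le0$. We claim that
$$u(x)\ge-\theta^2b\qquad\text{if } |x-x_0|\le2r \text{ and } |\operatorname{Im}x|\ge\theta r. \tag{10}$$

At such a point, (6), (8) and (9) give $|Q\,H[\omega]|\ge1$ if $C_1$ is large. The measure $\xi\omega$ has total variation at most $\sqrt\epsilon\,e^{Ct}$. This follows from Cauchy–Schwarz, the bounds $v\le2N$ and $E\le N$, and $\sup|\xi|\le\sqrt{3N}$. For $\operatorname{Im}x>0$, take $p=\xi(e^{ix})$ in (6) to get
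$$\sqrt\epsilon\,|Q(x)|\ge\theta e^{-Ct}|\xi(e^{ix})| .$$
By (a) and Harnack's inequality, $\Upsilon_r(x_0)\lesssim\theta^4b$, and the Poisson extension of $\Upsilon$ at $e^{ix}$ is $O(\theta^3b)$. Lemma 2(3) now gives (10), provided $\theta$ is small and $b/t$ is large. For $\operatorname{Im}x<0$, argue in the same way with the reversed polynomial $p(x)=e^{i(N-1)x}\,\overline{\xi(e^{i\bar x})}$.

Next cover the strip $\{|\operatorname{Re}x-x_0|\le r,\ |\operatorname{Im}x|<\theta r\}$ by $O(1/\theta)$ discs of radius $3\theta r$ centered at height $\theta r$. By (10) and subharmonicity of $\ln|Q|$, the mean of $|u|$ on each disc is $O(\theta b)$. Therefore
$$\iint_{|x-x_0|\le r}|u|\lesssim\theta^2br^2 .$$

Let $0\le\psi\le1$ be a fixed smooth bump in the complex plane, rescaled to equal 1 for $|x-x_0|\le r/2$ and 0 for $|x-x_0|\ge r$. Let $\zeta$ run over the zeros of $Q$ modulo $2\pi$, with multiplicity. Green's formula gives, for small $\theta$,
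$$2\pi\sum_\zeta\psi(\zeta)=(N-1)\int_{\mathbb T}\psi\,dx+\iint u\,\nabla^2\psi\ \ge\ \tfrac23b-C\theta^2b\ \ge\ \tfrac13b. \tag{11}$$
By Jensen's formula at $x_0+ir$, together with (10) and $u\le0$, there are $O(N\rho)$ zeros within any distance $\rho\in[r,1]$ of $x_0$. There are fewer than $N$ zeros in all. Hence
$$\sum_\zeta1/\langle\zeta\rangle\lesssim N\Lambda. \tag{12}$$

At a nonreal zero $\zeta$ in the support of $\psi$, (6) and (8) give $|\operatorname{Im}\zeta|\,|W(\zeta)|\lesssim N\Lambda r$. Then (9) implies
$$\operatorname{Re}W(\zeta)=W_R(\operatorname{Re}\zeta)+O(N\Lambda),$$
which also holds at real zeros. With (11), we obtain
$$\Big|\operatorname{Re}\sum_\zeta\psi(\zeta)W(\zeta)\Big|\ge c\,b\lambda. \tag{13}$$

*Step 4: stationarity contradicts (13).* For real $x$ and complex $\zeta$, the support and the Lipschitz constant of $\psi$ give
$$|\psi(x)-\psi(\zeta)|\,\Big|\cot\frac{x-\zeta}2\Big|\lesssim\frac r{\langle x\rangle\langle\zeta\rangle}. \tag{14}$$
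Factoring $Q$ gives
$$Q'=i\gamma Q+\sum_\zeta Q_\zeta,\qquad Q_\zeta(x)=\tfrac12Q(x)\cot\tfrac{x-\zeta}2,\qquad 0\le\gamma\le N .$$
Each $Q_\zeta$ is a polynomial in $e^{ix}$ of degree less than $N$, so $\omega$ annihilates it. Thus $\int Q_\zeta\,d\nu=-W(\zeta)$ for $\zeta$ in the support of $\psi$.

Write $\psi Q_\zeta=\psi(\zeta)Q_\zeta+(\psi-\psi(\zeta))Q_\zeta$. By (8), (12) and (14), the second terms contribute $O(rN^2\Lambda^2)$ in total. Since $\int\psi\,d\varrho\lesssim b\Lambda$, the term $i\gamma Q$ contributes $O(bN\Lambda)$. Hence
$$\int\psi Q'\,d\nu=-\sum_\zeta\psi(\zeta)W(\zeta)+O(bN\Lambda^2). \tag{15}$$

We now evaluate the real part of the left side directly. As $|Q'|\le N/\sqrt\epsilon$, the part of $\nu$ that contains $y_{\rm rem}$ contributes $O(bN\Lambda)$. The other part contributes
$$\tfrac12\int\psi\,(|Q|^2)'\,d\mu=\tfrac12\int\psi\kappa'\,d\mu+O(bN),$$
by Lemma 1(2) and condition (c). Replacing $\mu$ by $\mu_\epsilon$ changes the last integral by $O(N)$, as one sees by integrating by parts and using $\epsilon\kappa\le1$.

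Consider $N$ random points with density proportional to $\prod_{j<l}|e^{i\vartheta_j}-e^{i\vartheta_l}|^2$ with respect to $\mu_\epsilon^{\otimes N}$. This is a determinantal ensemble. Its one-point function is $\kappa$, and its two-point function is
$$\kappa_2(x,x')=\kappa(x)\kappa(x')-|a(x)^H(T+\epsilon I)^{-1}a(x')|^2\in[0,\kappa(x)\kappa(x')] .$$
Differentiating the density in one variable and integrating out the others gives
$$\kappa'(x)=\int\cot\tfrac{x-x'}2\;\kappa_2(x,x')\,d\mu_\epsilon(x').$$
This is a form of the loop equation of random matrix theory (cf. [16]). Symmetrizing and applying (14) and (8), we obtain
$$\Big|\int\psi\kappa'\,d\mu_\epsilon\Big|=\frac12\Big|\iint(\psi(x)-\psi(x'))\cot\tfrac{x-x'}2\;\kappa_2\,d\mu_\epsilon\,d\mu_\epsilon\Big|\lesssim bN\Lambda^2 .$$
By (15), the left side of (13) is $O(bN\Lambda^2)$, with a constant independent of $C_1$. For large $C_1$ this is a contradiction. Thus $|W_R|\le\lambda$ at every good point.

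*Step 5: the sum of the residues.* On the unit disc define
$$f(w)=\sum_k(\operatorname{Re}c_k)\,\frac{e^{ix_k}+w}{e^{ix_k}-w}.$$
Then $f(0)=\operatorname{Re}\sum_kc_k$. On the circle, $f$ is purely imaginary with modulus $2|W_R|$.

Let $G(w)=\ln|w+\sqrt{w^2+1}|$ be the Green function of $\mathbb C\setminus[-i,i]$ with pole at infinity, extended by zero to the segment. It is subharmonic, is at most $\ln(1+2|w|)$, and equals $\operatorname{arsinh}|w|$ on the real axis.

The subharmonic function $G(f/(2\lambda))$ vanishes at good boundary points. It is $O(t)$ at boundary points at least $1/N$ away from all $x_k$, and its integral over the remaining points is $O(tK/N)$. Its singularities are logarithmic, so the mean value inequality passes to the boundary and gives
$$\operatorname{arsinh}\frac{|f(0)|}{2\lambda}\lesssim t\Big(|\mathcal B|+\frac KN\Big).$$
Hence $\min\{|f(0)|,\lambda\}\lesssim\lambda t(|\mathcal B|+K/N)$. Since $\lambda\ge2N$, the claim follows from (7). ∎

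## 5. Proofs of the Global Guarantees

### 5.1 Proof of Theorem 1

Let $B$ be a large absolute constant, chosen before $C_0$ and before the constant in the tolerance. Put
$$b=Bt^2\Lambda^3,\qquad \bar F=B^2Kt^5\Lambda^6 .$$
Suppose first that $\bar F>N$. The bound $F_\epsilon\lesssim Nt$ gives the second claim. Also $m\ge4N$ for large $C_0$, so (3) and $\|\mathcal Fy\|_1\le\sqrt N\|y\|$ give $\|\hat y-y^o\|\le2\Delta$.

Now assume $\bar F\le N$. Write $z=\int a\,d\nu_z$ with $|\nu_z|(\mathbb T)\le K\sqrt\epsilon$. Let $T^o$ be the Toeplitz matrix of the measure $\sum_k|s_k|^2\delta_{x_k}+\sqrt\epsilon\,|\nu_z|$. Then, at every stage,
$$(y^o)^H(T^o)^{-1}y^o\le2K,\qquad \Phi_{\epsilon_i}(T^o)\le4Kt .$$

We prove by induction that every stage ends with objective at most $\bar F$. For stage 0 this follows from Lemma 1. Suppose it holds through stage $i$, which ends at $(y,T)$, and put $v=y^HT^{-1}y$.

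Apply Lemma 2(2) to the vector $y-y^o$ and the matrix $T+T^o$. The log-determinant is at most $2\bar F$, and the quadratic term is at most $v+2K$. With (3), this gives
$$\|y-y^o\|\le\Delta+\sqrt\delta\,\Big(\|y-y^o\|+\sqrt{\epsilon_i(v+2K)}\Big),\qquad \delta=\frac{C\Lambda^2\bar F}m=\frac{CB^2}{C_0t\Lambda^3}.$$
For large $C_0$ we have $\delta\le1/4$, and so
$$\|y-y^o\|^2\lesssim\Delta^2+\delta\epsilon_i(v+K). \tag{16}$$

Apply Proposition 1 with $y_{\rm rem}=y-y^o+z$, for which $E\lesssim Kt^3\Lambda^3+\delta v$. By Lemma 1, $v\le2N$ and
$$v\le\operatorname{Re}q^Hy^o\le\operatorname{Re}\sum_ks_kQ(x_k)+K .$$
Since $Ktb=\bar F/b=BKt^3\Lambda^3$, we obtain
$$v\lesssim t\Lambda^3\big(BKt^3\Lambda^3+\delta v\big).$$
For large $C_0$ the last term is absorbed. This leaves $v\le C'BKt^4\Lambda^6$, with $C'$ independent of $B$. The same bound holds at all earlier stages.

By Lemma 1, the objective at the end of stage $i+1$ is at most $2+2J\,C'BKt^4\Lambda^6$. As $J\le6t$, this is at most $\bar F$ when $B$ is large, which completes the induction. At the last stage, (16) and the bound on $v$ give $\|\hat y-y^o\|\lesssim\Delta$. ∎

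### 5.2 Proofs of Theorems 2 and 3

We use the restricted isometry theorem for partial Fourier matrices [17], [18, Ch. 12]. If $M\ge Cm_0\Lambda^4$, then with probability at least $1-1/N$,
$$\tfrac12\|g\|^2\le\tfrac NM\|g_\Omega\|^2\le\tfrac32\|g\|^2$$
whenever $\mathcal Fg$ has at most $m_0$ nonzero entries. Splitting an arbitrary $\mathcal Fg$ into blocks of $m_0$ entries in decreasing order of magnitude then gives
$$\|g\|\le2\sqrt{N/M}\,\|g_\Omega\|+3\|\mathcal Fg\|_1/\sqrt{m_0}\qquad\text{for all }g. \tag{17}$$
We take the largest permitted integer $m_0$. For each use of random samples below, the assumed sample size ensures $m_0\ge36m$.

*Proof of Theorem 2.* If $S>N$, use the bound $F_\epsilon\lesssim Nt$. Otherwise let $(y^*,T^*)$ attain the minimum. Write $T^*=\int aa^Hd\mu^*$ and $y^*=\int ag\,d\mu^*$, with $\int|g|^2d\mu^*\le S$.

Call an arc $I_j$ heavy if $\mu^*(I_j)>\epsilon$, and light otherwise. By Lemma 2(1) with $h=1$, there are $O(S)$ heavy arcs, and the light arcs have total mass $O(S\epsilon)$. The contribution of the light arcs to $y^*$ has atomic norm $O(S\sqrt\epsilon)$ by Cauchy–Schwarz. Its squared Euclidean norm is $O(S\epsilon)$ by the large sieve inequality.

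The measure $g\mu^*$ has total variation at most $\sqrt{S\operatorname{tr}T^*}\le e^t\sqrt\epsilon$. On each heavy arc, Carathéodory's theorem replaces it by at most $2l+1$ atoms, with no larger total variation and the same integrals against $1,x,\dots,x^{l-1}$. By Taylor's formula, the total change in the signal has norm at most $2e^t\sqrt\epsilon\,\pi^l/l!$. This is at most $\sqrt\epsilon/N$ for some $l=O(t)$, and then its atomic norm is at most $\sqrt\epsilon$.

Thus $y^*$ satisfies the signal hypotheses of Theorem 1 with $K=\lceil CSt\rceil$. Condition (3) is trivial for complete data and follows from (17) for random samples. Theorem 1 gives the claim. ∎

*Proof of Theorem 3.* Let $y\in\mathcal D$ and $g=y-y^o$. In part 1, $\|g_\Omega\|\le2\eta$, so (17) implies (3).

In part 2, a union bound over the $N$ Gaussian coefficients shows that $y^o\in\mathcal D$ with probability at least $1-N^{-3}$. Put $\sigma_1=\sigma\sqrt{N\Lambda/M}$. Then
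$$\frac NM\|g_\Omega\|^2\le\frac NM\|\mathcal Fg_\Omega\|_\infty\|\mathcal Fg\|_1\le4\sigma_1\|\mathcal Fg\|_1 .$$
Insert this in (17), and use
$$4\sqrt{\sigma_1\|\mathcal Fg\|_1}\le8\sigma_1\sqrt m+\frac{\|\mathcal Fg\|_1}{2\sqrt m}$$
to obtain (3). In both parts, Theorem 1 applies with $z=0$. ∎

### 5.3 Proof of Theorem 4

Let $n=(N-1)/2$ and $y^o_j=N^{-1/2}\sin((j-n)/N)$ for $0\le j<N$. Put $l=\lfloor N/(4M)\rfloor$ and $h=n-l$. With probability at least $1-2lM/N\ge1/2$, the set $\Omega$ avoids the first $l$ and the last $l$ indices. Assume that it does.

Extend $\phi(s)=\sin((h-|s|)/N)$ from $[-2h,2h]$ with period $4h$. Its Fourier coefficients of even index vanish. The coefficient of odd index $k$ is
$$\frac{\cos(h/N)}{Nh\,[(\pi k/(2h))^2-N^{-2}]}>0,$$
and these coefficients sum to $\phi(0)=\sin(h/N)$. The vector with entries $N^{-1/2}\phi(h-j+n)$ therefore has atomic norm at most $\sin(h/N)$, and it agrees with $y^o$ on $\Omega$.

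Every ANM solution $y$ consequently satisfies $|y_j|\le N^{-1/2}\sin(h/N)$ for all $j$. Comparing the last $l$ entries with those of $y^o$ gives
$$\|y-y^o\|^2\gtrsim N^{-3}\sum_{j=1}^lj^2\gtrsim M^{-3}. \qquad ∎$$

## 6. Conclusion

In this paper, we proved that RAM with continuation approximates the global minimum of its sparse metric, and that it recovers arbitrary sums of sinusoids from nearly linearly many random samples. The analysis covers a single measurement vector, and the logarithmic exponents have not been optimized. The guarantees concern the signal and the objective. They do not assert that $\hat T$ has rank exactly $K$, or that its Vandermonde decomposition returns the true frequencies. The bound on the number of iterations is quasi-polynomial. A polynomial bound and an extension to multiple measurement vectors remain open.
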